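# Learning Slowly Varying Bandits Through Feedback Aggregation Across Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many applications of bandit learning, the rewards change gradually. We study $K$-armed bandits whose means move by at most $(\delta\ell)^\beta$ in $\ell$ rounds, where $\beta\in(0,1]$. The minimax regret of this problem is known, but the available instance-dependent upper bounds can be polynomially loose and lack matching lower bounds. We identify an explicit function $\Psi$ of the gaps that determines the difficulty of an instance. When the drift parameters are known, an upper confidence bound algorithm that aggregates past rewards has regret $O(\Psi\ln T)$, and a local lower bound of $\Omega(\Psi)$ holds. When neither $\delta$ nor $\beta$ is known, we give an algorithm with regret $\tilde O(\Psi+\sqrt{KT})$ and show that the additive term is unavoidable.

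## 1 Introduction

Consider a system that recommends one of several exercises to a patient each day. The patient's response changes with their condition, so last week's feedback is useful while last year's may mislead. An exercise that performs very poorly can be set aside for months, whereas a close competitor of the current favorite needs frequent testing. How much regret does a given trajectory of responses force on the system?

Krishnamurthy and Gopalan (2021) study this question for *slowly varying bandits*, in which each mean changes by at most $\delta$ per round. They prove an instance-dependent upper bound for two arms and known $\delta$, and a minimax lower bound. This leaves three questions open:

1. What is the optimal instance-dependent regret?
2. What form does it take for $K$ arms?
3. Can it be attained without knowing the drift?

We answer them using an idea from multitask bandits. Wang et al. (2021) consider players whose mean rewards differ by at most $\epsilon$. Their algorithm, RobustAgg, borrows data across players so as to minimize the sum of a deviation term and a bias term. Their analysis singles out the *subpar* arms, whose gaps are large compared with $\epsilon$. A subpar arm has nearly the same gap for all players, and the group pays for exploring it only once.

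We treat each round as a player. Two difficulties arise. First, there is no single dissimilarity parameter, and the threshold above which an arm is subpar depends on how many arms are competing for samples at that moment. Second, when the drift is unknown, a confidence interval cannot both rely on old data and remain valid on all instances.

Our results are as follows.

- We define a time-varying threshold for subpar arms and, from it, a complexity measure $\Psi$. With known drift, our algorithm DriftAgg has regret $O(\Psi\ln T)$ (Theorem 1).
- We prove two instance-dependent lower bounds. One gives $\Omega(\Psi)$ locally, for all algorithms (Theorem 2). The other holds on the instance itself, for algorithms that do well on every long interval, and accounts for the logarithmic factor (Theorem 3).
- With unknown drift, an additive cost of order $\sqrt{KT}$ is necessary (Theorem 4) and, up to logarithmic factors, sufficient (Theorem 5). On a simple periodic instance, this improves the guarantee available without knowledge of the drift from $\tilde O(T^{5/8})$ to $\tilde O(T^{1/2})$.

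## 2 Problem Specification

There are $K\ge2$ arms and a known horizon $T\ge K$. An *instance* assigns to each round $t$ and arm $i$ a reward distribution on $[0,1]$ with mean $\mu_t(i)$. It is fixed before the interaction begins.

**Definition 1.** Let $\beta\in(0,1]$, $\delta\in[0,1/K]$ and $\omega(\ell)=(\delta\ell)^\beta$. We call $\mu$ a *$(\delta,\beta)$-instance* if $|\mu_t(i)-\mu_s(i)|\le\omega(|t-s|)$ for all $s,t,i$.

The slowly varying model is the case $\beta=1$.

**Interaction protocol.** In round $t$, the learner pulls an arm $I_t$ and observes an independent reward from that arm's current distribution.

**Gaps and performance measure.** Let $i_t^*$ be a best arm in round $t$, with mean $\mu_t^*$, and let $\Delta_t(i)=\mu_t^*-\mu_t(i)$. The regret is $\mathcal R(T)=\sum_{t=1}^T\Delta_t(I_t)$.

**Miscellaneous notations.** The symbols $\lesssim,\gtrsim,\asymp,O,\Omega$ hide constants that depend only on $\beta$, and $\tilde O$ also hides powers of $\ln T$. We write $\|\nu-\mu\|_1=\sum_{t,i}|\nu_t(i)-\mu_t(i)|$ and $L=3\ln T$.

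### 2.1 When do old samples help?

Certifying a gap of $x$ takes about $1/x^2$ pulls. The certificate remains useful for about $w(x)$ rounds. Renewing it takes a fraction $q(x)$ of all pulls and costs $c(x)$ per round, where

$$
w(x)=\Big(\delta x^{-1/\beta}+\frac1T\Big)^{-1},\qquad q(x)=\frac1{x^2w(x)},\qquad c(x)=x\,q(x).
$$

We set $q(0)=c(0)=\infty$. For $\beta=1$, we have $c(x)=\delta/x^2+1/(Tx)$. Old samples therefore help a great deal for large gaps, and little once $q(x)$ approaches one.

**Example 1.** Let $K=2$, $\beta=1$ and $\delta\ge1/T$. Arm 2 has mean $1/2$ throughout.

(a) Arm 1 has mean $1/4$ throughout.

(b) The mean of arm 1 starts at $1/2$ and moves back and forth between $1/4$ and $3/4$ at speed $\delta$.

The minimax rate for these parameters is $T\delta^{1/3}$. The complexity defined in Section 3.2 is of order $T\delta$ in (a) and $T\delta^{2/3}$ in (b).

## 3 Slowly Varying Bandits with Known Drift

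Section 3.1 describes the algorithm, Section 3.2 bounds its regret, and Section 3.3 gives lower bounds. The proofs are in Appendices A–C.

### 3.1 Algorithm: DriftAgg

A *window* for arm $i$ is an interval $W$ of rounds in which $i$ was pulled $n_W(i)\ge1$ times. Let $\hat\mu_W(i)$ be the average reward of these pulls, and let $\mathrm{rad}_W(i)=\sqrt{L/n_W(i)}$. Given a function $\hat\omega$ and a starting round $\sigma$, define

$$
U_t(i;\sigma)=\min\Big\{1,\ \min_{W\subseteq[\sigma,t-1]}\big[\hat\mu_W(i)+\mathrm{rad}_W(i)+\hat\omega(t-\min W)\big]\Big\},\qquad U_t=\max_iU_t(i;1).
\tag{1}
$$

The index equals $1$ if there is no window. A longer window lowers the deviation term and raises the bias term. The choice of window thus plays the role of the aggregation weight in RobustAgg.

**Algorithm 1: DriftAgg$(\delta,\beta)$.** Set $\hat\omega=\omega$. In each round $t$, pull an arm that maximizes $U_t(i;1)$.

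### 3.2 Regret analysis

The learner has one pull per round, which may not be enough to renew all certificates. Define the *threshold* and the *effective gaps* by

$$
\epsilon_t=\min\Big\{\epsilon\ge0:\sum_{i\ne i_t^*}q(\Delta_t(i)+\epsilon)\le1\Big\},\qquad g_t(i)=\Delta_t(i)+\epsilon_t .
$$

Arm $i$ is *subpar in round $t$* if $\Delta_t(i)>\epsilon_t$. The *complexity* of the instance is

$$
\Psi(\mu)=\sum_{t=1}^T\psi_t,\qquad \psi_t=\sum_{i\ne i_t^*}c(g_t(i)).
$$

We suppress its dependence on $(\delta,\beta)$. In the slowly varying model,

$$
\Psi(\mu)=\sum_{t=1}^T\sum_{i\ne i_t^*}\left[\frac{\delta}{(\Delta_t(i)+\epsilon_t)^2}+\frac1{T(\Delta_t(i)+\epsilon_t)}\right].
$$

**Theorem 1.** On every $(\delta,\beta)$-instance $\mu$, DriftAgg$(\delta,\beta)$ satisfies
$$\mathbb E[\mathcal R(T)]\lesssim\Psi(\mu)\ln T.$$

For $\delta=0$ and a unique best arm, this recovers the $O(\sum_{i\ne i^*}\ln T/\Delta(i))$ bound of Auer et al. (2002). It also gives bounds in terms of how often the best arm has a close competitor.

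**Corollary 1.** Let $x_*=(K\delta)^{\beta/(2\beta+1)}+\sqrt{K/T}$. Then $\Psi\le3Tx_*$. Suppose further that, for some $\alpha\in[0,1]$ and every $x\ge x_*$, at most $\Lambda Tx^\alpha$ rounds have $\min_{i\ne i_t^*}\Delta_t(i)\le x$. Then $\Psi\lesssim\Lambda Tx_*^{1+\alpha}\ln T$.

### 3.3 Lower bounds

An algorithm that follows the best arms of a particular $\mu$ has no regret on $\mu$. A lower bound must therefore either involve nearby instances or restrict the algorithm. We give one of each kind.

Like the lower bound of Wang et al. (2021), ours need room for perturbations. We call $\mu$ *interior* if its rewards are Bernoulli, its means lie in $[1/4,1/2]$, and $|\mu_t(i)-\mu_s(i)|\le\omega(|t-s|)/200$ for all $s,t,i$.

**Theorem 2 (local lower bound).** For every interior $\mu$ and every algorithm, even one that is given $\mu$, $\delta$ and $\beta$, there is a Bernoulli $(\delta,\beta)$-instance $\nu$ such that
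$$
\mathbb E_\nu[\mathcal R(T)]\gtrsim\Psi(\mu)+\Psi(\nu)+\|\nu-\mu\|_1 .
$$
If, for some $A\ge1$, the algorithm has expected regret at most $A\Psi$ on all $(\delta,\beta)$-instances, then $\|\nu-\mu\|_1\lesssim A^{2+1/\beta}\Psi(\mu)$.

Thus any algorithm that matches Theorem 1 up to logarithmic factors has regret $\Omega(\Psi(\mu))$ somewhere within distance $\tilde O(\Psi(\mu))$ of $\mu$. This is the natural radius: following the best arms of $\mu$ gives regret at most $r$ throughout the ball of radius $r$.

For the second bound, call an algorithm *$\eta$-consistent* if, on every $(\delta,\beta)$-instance and every interval $I$ with $|I|\ge w(\eta)$, its expected regret within $I$ is at most $\eta|I|$. DriftAgg is $\eta$-consistent whenever $Kq(\eta)\ln T$ is below a small constant (Appendix B).

**Theorem 3.** Suppose $w(\eta)\ge1$. For every $\eta$-consistent algorithm and every interior $\mu$,
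$$
\mathbb E_\mu[\mathcal R(T)]\gtrsim\sum_{t=1}^T\ \sum_{i:\Delta_t(i)\ge50\eta}c(\Delta_t(i))\,\ln\frac{\Delta_t(i)}{\eta}.
$$

When the gaps of all arms $i\ne i_t^*$ exceed $\eta$ by a fixed power of $T$, Theorems 1 and 3 agree up to a constant factor.

## 4 Slowly Varying Bandits with Unknown Drift

We now withhold $\delta$ and $\beta$ from the learner.

### 4.1 Lower bound

An algorithm that explores little on a stationary instance can miss a slow excursion of a bad arm.

**Theorem 4.** Let $\mu^0$ be the stationary Bernoulli instance with means $(1/2,1/4,\dots,1/4)$. Suppose an algorithm has expected regret at most $B$ on $\mu^0$, where $K\le B\le T/128$. Then there is a $(\delta,1)$-instance $\nu$ with $\delta\asymp B/(KT)$ such that
$$
\Psi(\nu)\lesssim B+(KT/B)^{1/3}\qquad\text{and}\qquad\mathbb E_\nu[\mathcal R(T)]\gtrsim KT/B.
$$

The instance $\mu^0$ has $\delta=0$ and $\Psi\lesssim K$. Consequently, for $K\le T^{0.9}$, a guarantee of $T^{o(1)}\Psi+B$ that holds for all $\delta$ requires $B\ge\sqrt{KT}\cdot T^{-o(1)}$.

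### 4.2 Upper bound

Our algorithm starts by assuming that there is no drift. It enlarges $\hat\omega$ only when the data prove $\hat\omega$ too small. Its indices may therefore fall below the true means. To detect this, it occasionally *audits* a random arm, by judging that arm on fresh data alone.

The input is a budget $B\in[1,T]$. Let $M=\lceil\log_2T\rceil$. The *scales* are the integers $m\in\{1,\dots,M\}$ with $x_m:=2^{-m}\ge B/T$. For each scale, put
$$
n_m=\lceil64L/x_m^2\rceil,\qquad \ell_m=Mn_m,\qquad \pi_m=\frac{B}{Tx_m},
$$
and cut the horizon into consecutive *blocks* of length $\ell_m$. The last block may be incomplete.

**Algorithm 2: DriftAgg-Agnostic$(B)$.** Initialize $h_0=\dots=h_M=0$. Compute (1) with
$$\hat\omega(\ell)=\max_k\,h_k\min\{1,\ell/2^k\}.$$
In each round $t$:

1. For each complete block that starts at $t$, say of scale $m$, independently declare it an *audit* with probability $\pi_m$ and assign it a uniformly random arm.
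2. Suppose $t$ lies in an audit of scale $m$ with $t\equiv m\pmod M$, and this audit has first round $\sigma$ and arm $i$. If $U_t(i;\sigma)\ge U_t$, pull $i$. We call this an *audit pull*. In all other cases, pull an arm that maximizes $U_t(\cdot\,;1)$.
3. Look for an arm $i$, a round $s<t$, and windows $W,W'\subseteq[s,t]$ such that
$$
\hat\mu_{W'}(i)-\mathrm{rad}_{W'}(i)>\hat\mu_W(i)+\mathrm{rad}_W(i)+\hat\omega(t-s).\tag{2}
$$
If there are any, take one such choice and make an *update*: set $h_k\leftarrow\max\{2h_k,1/T\}$ for $k=\lceil\log_2(t-s)\rceil$.

The algorithm runs in polynomial time.

**Theorem 5.** For all $\delta,\beta$ and every $(\delta,\beta)$-instance $\mu$, DriftAgg-Agnostic$(B)$ satisfies
$$
\mathbb E[\mathcal R(T)]\lesssim\Psi(\mu)\ln^2T+B+\frac{KT}{B}\ln^5T.
$$
The last term is absent when $\delta=0$. In particular, $B=\sqrt{KT}$ gives regret $\tilde O(\Psi(\mu)+\sqrt{KT})$.

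The proof is in Appendix D. The two additive terms match the trade-off in Theorem 4. On every instance with $\Psi\gtrsim\sqrt{KT}$, not knowing the drift costs only logarithmic factors. Under the condition of Corollary 1 with constant $\Lambda$, the regret is
$$\tilde O\big(T(K\delta)^{\beta(1+\alpha)/(2\beta+1)}+\sqrt{KT}\big),$$
without knowledge of $\alpha$, $\beta$ or $\delta$.

## 5 Related Work and Comparisons

### 5.1 Non-stationary bandits

The closest work is Krishnamurthy and Gopalan (2021). Their two-armed bound sums an inverse "detectable gap" over blocks of length about $\delta^{-2/3}$. Up to logarithmic factors it is never below $T\delta^{2/3}$, while Theorem 1 gives $O(T\delta\ln T)$ on Example 1(a).

Slivkins (2014) treats time as a context with a known metric. His zooming bounds depend on the instance but use one accuracy level for the whole horizon, whereas $\epsilon_t$ varies with time. Combes and Proutiere (2014) analyze sliding windows under Lipschitz drift when arms are seldom close. Slivkins and Upfal (2008) study means that follow random walks.

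Without knowledge of the drift, the variation-budget rate of Besbes et al. (2014) is attainable (Chen et al., 2019; Wei and Luo, 2021). So is $\tilde O(\sqrt{KST})$, where $S$ counts the phases between significant changes of the best arm (Suk and Kpotufe, 2022). Suk (2024) attains the minimax Hölder rates adaptively, including for $\beta>1$, and obtains gap-dependent rates when some arm remains safe throughout. Example 1(b) has no safe arm. With $\delta=T^{-3/4}$, the guarantees on it are:

| Guarantee with unknown drift | Regret, up to logarithms |
|---|---|
| Variation budget or Hölder minimax | $T^{3/4}$ |
| Significant changes | $T^{5/8}$ |
| Theorem 5 | $T^{1/2}$ |

### 5.2 Aggregation and adaptation

The deviation-plus-bias principle and the notion of subpar arms come from Wang et al. (2021). Confidence bounds with a drift term also appear in Slivkins (2014). For $\delta=0$, the equation defining $\epsilon_t$ resembles the fixed-point equation that Han et al. (2024) use to describe UCB.

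Random re-exploration at several scales is used by Auer et al. (2019) and Chen et al. (2019). Wei and Luo (2021) detect change by testing whether rewards exceed an optimistic value. Those algorithms restart after each detected change. Ours uses a detection to learn how fast the environment can move, so there are only $O(\ln^2T)$ detections, however often the best arm changes.

The proof of Theorem 2 is an Assouad-type argument with sparse perturbations at many scales. The proof of Theorem 4 adapts the hidden-block construction of Garivier and Moulines (2011). Related obstacles to adaptation are known for contextual bandits (Gur et al., 2022) and for confidence intervals (Wang et al., 2021; Sahu and Wells, 2026).

## 6 Conclusion and Future Work

We characterized the instance-dependent regret of slowly varying $K$-armed bandits up to logarithmic factors, and showed that unknown drift adds a cost of order $\sqrt{KT}$. Our instance-dependent lower bounds require constant slack in the drift constraint, and we have not optimized the logarithms in Theorem 5. It would be interesting to treat $\beta>1$, and drift rates that differ across arms or periods.

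## A Basic Properties of $\Psi$

The functions $q$ and $c$ are decreasing, and $w(x)\le w(\lambda x)\le\lambda^{1/\beta}w(x)$ for $\lambda\ge1$. Changing $x$ by a constant factor therefore changes $w$, $q$ and $c$ by constant factors. We use this without further comment.

The function $\omega$ is concave and subadditive. The interval $J(s,x)=\{t\in[T]:\omega(|t-s|)\le x\}$ satisfies
$$
\max\{1,w(x)\}\le|J(s,x)|\le4w(x)+1.\tag{3}
$$

**Fact 1.**

(a) $\epsilon_t\le\min\{\psi_t,3/2\}$, and $\Psi\ge2/5$.

(b) For every $x\ge0$, $\ \psi_t\le x+\sum_{i\ne i_t^*}c(\max\{\Delta_t(i),x\})$.

(c) Suppose two mean vectors differ by at most $d$ in every coordinate. Then their gaps and their thresholds differ by at most $2d$. Their effective gaps differ by at most $4d$, both arm by arm and after sorting.

(d) For every $\lambda\ge1$, $\ \Psi(\nu)\le(5\lambda)^{1+1/\beta}\Psi(\mu)+\|\nu-\mu\|_1/\lambda$.

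*Proof.* (a) If $\epsilon_t>0$, then $\sum_{i\ne i_t^*}q(g_t(i))=1$. Hence $\psi_t$ is a weighted average of numbers that are at least $\epsilon_t$. Since $K\delta\le1$ and $K\le T$, we have $Kq(3/2)<1$, so $\epsilon_t\le3/2$. It follows that $\psi_t\ge c(5/2)\ge2/(5T)$.

(b) The arms with $g_t(i)\le x$ contribute at most $x\sum_{i\ne i_t^*}q(g_t(i))\le x$. The others have $g_t(i)\ge\max\{\Delta_t(i),x\}$.

(c) The claim about gaps is immediate. The gaps of the arms $i\ne i^*$ are all the order statistics of the gap vector except the smallest, and each moves by at most $2d$. So if $\epsilon$ is feasible in the definition of one threshold, then $\epsilon+2d$ is feasible for the other.

(d) Fix $t$ and let $d=\max_i|\nu_t(i)-\mu_t(i)|$. Pair the sorted effective gaps $g^\nu$ and $g^\mu$ of the two instances. The terms with $g^\nu\le d/\lambda$ contribute at most $d/\lambda$ to $\psi_t(\nu)$. For the others, $g^\mu\le g^\nu+4d\le5\lambda g^\nu$, so $c(g^\nu)\le(5\lambda)^{1+1/\beta}c(g^\mu)$. Summing over $t$ proves the claim. ∎

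**Proof of Corollary 1.** We have $Kq(x_*)\le2$, so Fact 1(b) gives $\psi_t\le3x_*$.

Let $\gamma_t=\min_{i\ne i_t^*}\Delta_t(i)$, and suppose $\gamma_t\in(2^jx_*,2^{j+1}x_*]$ for some $j\ge0$. Fact 1(b) with $x=0$ gives $\psi_t\le Kc(2^jx_*)\le2^{1-j}x_*$. The rounds with a given $j$ therefore contribute $O(\Lambda Tx_*^{1+\alpha})$, as do the rounds with $\gamma_t\le x_*$. There are $O(\ln T)$ values of $j$. ∎

**Calculation for Example 1.** Here $c(x)\asymp\delta/x^2$ for $x\le1$. The effective gap of the second-best arm is $\max\{\gamma_t,x_0\}$, where $q(x_0)=1$ and $x_0\asymp\delta^{1/3}$. In (a), $\psi_t\asymp\delta$. In (b), there are $\Theta(\delta T)$ crossings, and each contributes on the order of
$$
\sum_{0\le j\le1/(4\delta)}\frac{\delta}{\max\{\delta j,\delta^{1/3}\}^2}\asymp\delta^{-1/3}.\tag{4}
$$

## B Proof of Upper Bounds in Section 3

### B.1 Event $\mathcal E$

Let $\mathcal E$ be the event that, for every arm $i$ and every window $W$, the estimate $\hat\mu_W(i)$ is within $\mathrm{rad}_W(i)$ of the average of $\mu_t(i)$ over the pulls of $i$ in $W$.

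Fix an arm, a starting round and an integer $n$. Consider the centered rewards of the first $n$ pulls of that arm from that round on. They are martingale differences, each with range of length one. By the Azuma–Hoeffding inequality, their sum exceeds $\sqrt{Ln}$ in absolute value with probability at most $2e^{-2L}$. A union bound over at most $T^3$ choices gives $\Pr(\mathcal E^c)\le2T^{-3}$, for any algorithm. Hence $\mathcal E^c$ contributes $O(1)$ to the expected regret.

### B.2 Counting pulls

A *level* is a number $y=2^{-j}\in[8/T,1]$ with $j$ an integer. For each level, partition $[T]$ into intervals, called *$y$-tiles*, such that each tile $I$ has $\omega(|I|-1)\le y/40$ and $|I|\gtrsim w(y)$. Such a partition is obtained by using as few intervals as the first condition allows, with nearly equal lengths.

Call the pull in round $t$ *$\sigma$-optimistic* if $U_t(I_t;\sigma)\ge\mu_t(I_t)+\Delta_t(I_t)/2$.

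**Lemma 1.** Suppose that $\mathcal E$ holds and that $\hat\omega\le4\omega+1/T$ at all times. Let $I$ be a subinterval of a $y$-tile, and let $\sigma\le\min I$. Then $I$ contains at most $65L/y^2$ pulls of arm $i$ that are $\sigma$-optimistic and have $\Delta_t(i)\ge y$.

*Proof.* Let $t$ be the last such pull. Suppose that $i$ was pulled $n\ge1$ times in $W=[\min I,t-1]$. Using this window in (1),
$$
\frac y2\le U_t(i;\sigma)-\mu_t(i)\le2\sqrt{\frac Ln}+5\cdot\frac y{40}+\frac1T\le2\sqrt{\frac Ln}+\frac y4 .
$$
Thus $n\le64L/y^2$. ∎

Call a $y$-tile *charged for $i$* if it contains a round in which $i$ is subpar and $\Delta_t(i)\in[y,2y)$. Let $H(y,i)$ be the number of such tiles.

**Lemma 2.** $\sum_{y,i}H(y,i)/y\lesssim\Psi$.

*Proof.* Let $I$ be a $y$-tile charged for $i$. By Fact 1(c), every $u\in I$ has $\Delta_u(i)\in[y/2,3y]$ and $g_u(i)\le5y$. In particular $i\ne i_u^*$, and
$$
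\sum_{u\in I}c(g_u(i))\ge|I|\,c(5y)\gtrsim w(y)c(y)=1/y.
$$
For a given pair $(u,i)$, the condition $\Delta_u(i)\in[y/2,3y]$ holds for at most three levels. Summing over the charged tiles proves the lemma. ∎

### B.3 Proof of Theorem 1

On $\mathcal E$, we have $U_t(i;1)\ge\mu_t(i)$ for all $t$ and $i$. Hence $U_t(I_t;1)\ge\mu_t^*$, and every pull is $1$-optimistic.

The pulls with gap at most $\max\{\epsilon_t,16/T\}$ cost at most $\Psi+16$ in total, by Fact 1(a). Every other pull has gap in $[y,2y)$ for some level $y$, and lies in a $y$-tile charged for the pulled arm. By Lemmas 1 and 2, these pulls cost at most
$$
\sum_{y,i}H(y,i)\cdot2y\cdot\frac{65L}{y^2}\lesssim L\Psi .
$$
Since $\Psi\ge2/5$, the theorem follows. ∎

**Consistency of DriftAgg.** Suppose $KLq(\eta)$ is a sufficiently small constant. This implies $\eta\ge32/T$. Let $I$ be an interval with $|I|\ge w(\eta)$.

The pulls in $I$ with gap below $\eta/2$ cost at most $\eta|I|/2$. For each level $y\ge\eta/4$, the interval meets $O(|I|/w(\eta))$ tiles. By Lemma 1, on $\mathcal E$ the remaining pulls cost
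$$
O\Big(\sum_{y\ge\eta/4}\frac{KL|I|}{y\,w(\eta)}\Big)=O\big(KLq(\eta)\big)\cdot\eta|I|\le\eta|I|/4 .
$$
The event $\mathcal E^c$ adds at most $2T^{-3}|I|\le\eta|I|/4$.

## C Proof of the Lower Bounds

We use the following standard facts (Lattimore and Szepesvári, 2020, Chapters 14 and 15). By the chain rule, the laws of the interaction under two Bernoulli instances satisfy
$$
\mathrm{KL}(\mathbb P_\nu,\mathbb P_{\nu'})=\sum_{t,i}\mathbb P_\nu(I_t=i)\,\mathrm{kl}(\nu_t(i),\nu'_t(i)),\qquad \mathrm{kl}(p,p')\le\frac{(p-p')^2}{p'(1-p')}.
$$
For every event $F$, Pinsker's inequality gives $|P(F)-Q(F)|\le\sqrt{\mathrm{KL}(P,Q)/2}$. The Bretagnolle–Huber inequality gives $P(F)+Q(F^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$.

### C.1 Proof of Theorem 2

We first modify $\mu$ so that pulling nearly tied arms has a cost. We then hide rare bumps in the suboptimal arms. The algorithm pays either for searching for these bumps or for missing them.

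Put $\kappa=1/200$. The quantities $\Delta,\epsilon,g,\psi,\Psi$ refer to $\mu$.

**Step 1: separating nearly tied arms.** Go through the rounds $s$ with $\epsilon_s>0$ in decreasing order of $\epsilon_s$. Select $s$ if $J(s,\epsilon_s)$ is disjoint from the corresponding intervals of the rounds already selected. For each selected $s$, call $i_s^*$ its *leader*, and raise the leader's mean in each round $t$ by
$$u_t=4\kappa\big(\epsilon_s-\omega(|t-s|)\big)_+ .$$
Denote the resulting instance by $\mu'$ and its gaps by $\Delta'$.

The raises have disjoint supports, so their sum on each arm equals their maximum. Hence $|\mu'_t(i)-\mu'_{t'}(i)|\le5\kappa\,\omega(|t-t'|)=\omega(|t-t'|)/40$.

By Fact 1(c), $\epsilon_t\in[0.99\epsilon_s,1.01\epsilon_s]$ on $J(s,\epsilon_s)$. Together with Fact 1(a), this gives $u_t\le\min\{\epsilon_t/2,\,0.03\}$. Therefore
$$
|\Delta'_t(i)-\Delta_t(i)|\le\epsilon_t/2,\qquad\|\mu'-\mu\|_1\le\Psi .\tag{5}
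$$

Call $t$ *central* if $t\in J(s,\epsilon_s/3)$ for a selected $s$. In such a round, $u_t\ge8\kappa\epsilon_s/3$, and the leader's original gap is at most $2\kappa\epsilon_s/3$. Every other arm thus has
$$
\Delta'_t(i)\ge\Delta_t(i)+2\kappa\epsilon_s\ge\kappa g_t(i).\tag{6}
$$

By the selection rule, every $t$ with $\epsilon_t>0$ lies in $J(s,2\epsilon_s)$ for a selected $s$ with $\epsilon_s\ge\epsilon_t$. By (3),
$$
\sum_t\epsilon_t\le\sum_{s\text{ selected}}\epsilon_s|J(s,2\epsilon_s)|\lesssim\sum_{s\text{ selected}}\epsilon_s|J(s,\epsilon_s/3)|\lesssim\sum_{t\text{ central}}\epsilon_t.\tag{7}
$$

**Step 2: locations of the bumps.** Let $\mathcal B$ consist of the pairs $b=(s,i)$ such that either $i$ is subpar in round $s$, or $s$ is central and $i$ is not the leader there. Put $x_b=\Delta'_s(i)$. We claim that
$$
\kappa g_s(i)\le x_b\le g_s(i),\qquad q(x_b)\lesssim1,\qquad w(x_b)\gtrsim1,\qquad\sum_{b\in\mathcal B}c(x_b)\asymp\Psi.\tag{8}
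$$

The first claim follows from (5) and (6).

For the second, if $i\ne i_s^*$ then $q(g_s(i))\le1$. If $i=i_s^*$, the leader is a different arm whose effective gap is at most $2\epsilon_s=2g_s(i)$, so $q(2g_s(i))\le1$. The third claim follows from the second because $x_b\le1$.

For the upper bound in the last claim, a pair with $i\ne i_s^*$ has $c(x_b)\lesssim c(g_s(i))$. A pair with $i=i_s^*$ has $c(x_b)\lesssim x_b\le\epsilon_s\le\psi_s$.

For the lower bound, note that $c(x_b)\ge c(g_s(i))$ and that
$$\Psi\le\sum_t\sum_{i\text{ subpar}}c(g_t(i))+2\sum_t\epsilon_t.$$
The subpar pairs cover the first sum. In a central round $s$, the pairs in $\mathcal B$ contribute at least $\psi_s\ge\epsilon_s$, because $i_s^*$ maximizes $c(g_s(\cdot))$. By (7), they cover the second sum up to a constant.

**Step 3: the bumps.** For $b=(s,i)\in\mathcal B$, define
$$
\phi_b(t)=\big(2x_b-\tfrac12\omega(|t-s|)\big)_+,\qquad S_b=J(s,4x_b),\qquad C_b=J(s,x_b).
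$$
The function $\phi_b$ vanishes outside $S_b$, and
$$
\Delta'_t(i)\in[0.8x_b,1.2x_b]\ \text{ on }S_b,\qquad\phi_b(t)-\Delta'_t(i)\ge x_b/4\ \text{ on }C_b.\tag{9}
$$

Fix $t$ and $i$. By (9), every $b=(s,i)$ with $t\in S_b$ has $x_b\asymp\Delta'_t(i)$ and $s\in J(t,5\Delta'_t(i))$. By (3) and $w(x_b)\gtrsim1$,
$$
\sum_{b\text{ on arm }i:\ t\in S_b}\frac1{w(x_b)}\lesssim1.\tag{10}
$$

Turn each bump on independently with probability $p_b=\theta\,q(x_b)/w(x_b)$, where $\theta$ is a small constant. Let $Z_b$ indicate that $b$ is on, and set
$$
\nu_t(i)=\mu'_t(i)+\max_{b\text{ on arm }i}Z_b\,\phi_b(t),
$$
where an empty maximum is zero. Since $1/40+1/2\le1$, this is a $(\delta,\beta)$-instance. Since $x_b\le0.28$, (9) shows that its means lie in $[1/4,\ 0.53+1.2\cdot0.28]\subset[1/4,7/8]$. By (3), (5) and (8),
$$
\mathbb E\|\nu-\mu\|_1\le\Psi+\sum_b2p_bx_b|S_b|\lesssim\Psi.\tag{11}
$$

**Step 4: bumps rarely interfere.** If $b=(s,i)$ and $t\in S_b$, then Fact 1(c) gives $g_t(i)\le g_s(i)+16\kappa x_b\lesssim x_b$. So $q(x_b)\lesssim q(g_t(i))$ when $i\ne i_t^*$, and $q(x_b)\lesssim1$ in any case. By (10) and the definition of $\epsilon_t$, for every $t$,
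$$\sum_{b:\,t\in S_b}p_b\lesssim\theta .$$

Next, fix $b=(s,i)$. By (9), any bump $b'$ on arm $i$ with $S_{b'}\cap S_b\ne\emptyset$ has $x_{b'}\in[\frac23x_b,\frac32x_b]$ and has its center in $J(s,10x_b)$. The probabilities of these bumps also sum to $O(\theta)$. Fix $\theta$ so that both kinds of sums are at most $1/8$.

Call a round of $C_b$ *free for $b$* if it lies in no $S_{b'}$ with $b'\ne b$ and $Z_{b'}=1$. Let $G_b$ be the event that both of the following hold:

- every other bump $b'$ on arm $i$ with $S_{b'}\cap S_b\ne\emptyset$ is off;
- at least half of the rounds of $C_b$ are free for $b$.

This event does not depend on $Z_b$. By Markov's inequality, $\Pr(G_b)\ge1-\frac18-\frac14\ge\frac12$.

**Step 5: searching or missing.** Let $N_b$ be the number of pulls of $i$ in $S_b$. Let $D_b$ be the number of rounds that are free for $b$ and in which $i$ is not pulled. We have two pathwise bounds:
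$$
\mathcal R(T)\gtrsim\sum_b\frac{x_bN_b}{w(x_b)}\mathbf 1\{Z_b=0,\,G_b\},\qquad
\mathcal R(T)\ge\sum_b\frac{x_bD_b}{4}\mathbf 1\{Z_b=1\}.\tag{12}
$$
For the first, on $\{Z_b=0\}\cap G_b$ each pull counted by $N_b$ costs at least $0.8x_b$, and (10) controls repeated counting. The second follows from (9), because each round is free for at most one bump that is on.

Fix $b$, and fix values of the other indicators for which $G_b$ holds. Let $P_0$ and $P_1$ be the laws of the interaction for $Z_b=0$ and $Z_b=1$. The two instances differ only on arm $i$ within $S_b$, and by at most $2x_b$. Therefore
$$\mathrm{KL}(P_0,P_1)\le40x_b^2\,\mathbb E_0[N_b].$$
Let $\zeta>0$ be a small constant. There are two cases.

*Case 1: $\mathbb E_0[N_b]\ge\zeta/x_b^2$.* The term for $b$ in the first sum of (12) has conditional expectation at least $(1-p_b)\zeta\,c(x_b)$.

*Case 2: $\mathbb E_0[N_b]<\zeta/x_b^2$.* Markov's inequality and (3) give $P_0(N_b\ge|C_b|/4)\le4\zeta q(x_b)$. For small enough $\zeta$, Pinsker's inequality and (8) give
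$$P_1(N_b\ge|C_b|/4)\le4\zeta q(x_b)+\sqrt{20\zeta}\le\tfrac12 .$$
Hence $\mathbb E_1[D_b]\ge|C_b|/8\ge w(x_b)/8$. The term for $b$ in the second sum of (12) has conditional expectation at least $p_bx_bw(x_b)/32=\theta\,c(x_b)/32$.

Adding the two bounds in (12) and using (8), the regret averaged over $\nu$ is $\Omega(\sum_bc(x_b))=\Omega(\Psi)$. By (11), it is also $\Omega(\Psi+\mathbb E\|\nu-\mu\|_1)$. So some realization $\nu$ satisfies
$$\mathbb E_\nu[\mathcal R(T)]\gtrsim\Psi(\mu)+\|\nu-\mu\|_1.$$
Fact 1(d) with $\lambda=1$ allows us to add $\Psi(\nu)$ to the right side.

Finally, suppose the regret on $\nu$ is at most $A\Psi(\nu)$. Fact 1(d) gives
$$\|\nu-\mu\|_1\lesssim A\lambda^{1+1/\beta}\Psi(\mu)+A\|\nu-\mu\|_1/\lambda.$$
Taking $\lambda$ to be a large constant multiple of $A$ proves the last claim. ∎

### C.2 Proof of Theorem 3

We use the bumps of Step 3 with $\mu'=\mu$, for all pairs $b=(s,i)$ with $x_b=\Delta_s(i)\ge50\eta$. Equations (9) and (10) still hold, because $w(x_b)\ge w(\eta)\ge1$. Let $\nu^b$ be $\mu$ with $\phi_b$ added to arm $i$.

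Let $F$ be the event that $i$ is pulled in at least half of the rounds of $C_b$. Since $|C_b|\ge w(\eta)$, consistency and (9) imply
$$
\mathbb P_\mu(F)\le2.5\,\eta/x_b,\qquad\mathbb P_{\nu^b}(F^c)\le8\eta/x_b .
$$
By the Bretagnolle–Huber inequality,
$$
40x_b^2\,\mathbb E_\mu[N_b]\ge\mathrm{KL}(\mathbb P_\mu,\mathbb P_{\nu^b})\ge\ln\frac{x_b}{21\eta}\gtrsim\ln\frac{x_b}\eta .
$$
By (9) and (10), $\mathbb E_\mu[\mathcal R(T)]\gtrsim\sum_bx_b\,\mathbb E_\mu[N_b]/w(x_b)$. Substituting the previous bound proves the theorem. ∎

### C.3 Proof of Theorem 4

Let $\ell$ be the largest even integer that is at most $KT/(64B)$. Then $K\le\ell\le T$ and $\ell\asymp KT/B$.

Cut the horizon into intervals of length $\ell$. There are at least $KT/(4\ell)$ pairs consisting of a complete interval and a suboptimal arm. Under $\mu^0$, the expected number of suboptimal pulls is at most $4B$. So some pair $(I,i)$ receives at most $16B\ell/(KT)\le1/4$ pulls in expectation.

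Write $I=(s-\ell/2,s+\ell/2]$. Define $\nu$ by changing only arm $i$:
$$\nu_t(i)=\tfrac14+\big(\tfrac12-|t-s|/\ell\big)_+.$$
This is a $(\delta,1)$-instance with $\delta=1/\ell$.

The event that $i$ is never pulled in $I$ has the same probability under $\mu^0$ and $\nu$, and this probability is at least $3/4$. On that event, each round with $|t-s|\le\ell/8$ costs at least $1/8$ under $\nu$. Thus $\mathbb E_\nu[\mathcal R(T)]\gtrsim\ell$.

To bound $\Psi(\nu)$, apply Fact 1(b) with $x=\delta^{1/3}$ in the $O(\delta^{-2/3})$ rounds where arms $1$ and $i$ are within $\delta^{1/3}$ of each other, and with $x=0$ elsewhere. The gaps of at least $1/4$ contribute $O(KT\delta)=O(B)$. The two crossings contribute $O(\delta^{-1/3})$, as in (4). ∎

## D Upper Bound with Unknown Drift

### D.1 The learned drift bound

**Lemma 3.** The function $\hat\omega$ is nondecreasing and subadditive, and there are at most $N=(M+1)(M+2)$ updates. On $\mathcal E$, we have $\hat\omega\le4\omega+1/T$ at all times.

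*Proof.* A maximum of nondecreasing subadditive functions has both properties.

Consider an update, and let $\ell=t-s$. Since $\ell>2^{k-1}$, we have $h_k\le2\hat\omega(\ell)$ just before it. Inequality (2) implies $\hat\omega(\ell)<1$. So $h_k$ is updated only while $h_k<2$, which can happen at most $M+2$ times.

On $\mathcal E$, inequality (2) also implies $\hat\omega(\ell)<\omega(\ell)\le\omega(2^k)$. Therefore $h_k\le\max\{4\omega(2^k),1/T\}$ at all times. By concavity and monotonicity, $\omega(2^k)\min\{1,\ell'/2^k\}\le\omega(\ell')$ for every $\ell'$. This proves the last claim. ∎

If no update occurs at the end of rounds $t,\dots,u-1$, then subadditivity and (1) give
$$
U_u\le U_t+\hat\omega(u-t).\tag{13}
$$

### D.2 Audits detect failures of optimism

Let $v_t=(\mu_t^*-U_t)_+$. Call scale $m$ *resolvable* if $5\omega(\ell_m)+1/T\le x_m/4$. On $\mathcal E$, Lemma 3 shows that such a scale satisfies
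$$
\omega(\ell_m)+\hat\omega(\ell_m)\le x_m/4.\tag{14}
$$
Call a complete block of scale $m$ *bad* if $v_\sigma\ge3x_m/4$ in its first round $\sigma$.

**Lemma 4.** If $m$ is resolvable, the expected number of bad blocks of scale $m$ is at most $K(N+1)/\pi_m$.

*Proof.* Let $[\sigma,e]$ be a bad block that is declared an audit with arm $i=i_\sigma^*$. We show that, on $\mathcal E$, an update occurs in one of its rounds.

Suppose that no update occurs before round $e$. By (13) and (14), every $u\in[\sigma,e]$ satisfies
$$
U_u(i;\sigma)\ge\mu_\sigma^*-\omega(\ell_m)\ge U_\sigma+\tfrac34x_m-\omega(\ell_m)\ge U_u .
$$
Arm $i$ is therefore pulled in all $n_m$ rounds of the block that are congruent to $m$ modulo $M$. For $W'=[\sigma,e]$, this gives $\mathrm{rad}_{W'}(i)\le x_m/8$. Hence
$$
\hat\mu_{W'}(i)-\mathrm{rad}_{W'}(i)\ge\mu_\sigma^*-\omega(\ell_m)-\tfrac14x_m\ge U_\sigma+\tfrac12x_m-\omega(\ell_m).
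$$

Since $U_\sigma(i;1)\le U_\sigma<1$, the index $U_\sigma(i;1)$ is attained by some window $W$. Let $s=\min W$. By subadditivity,
$$
\hat\mu_W(i)+\mathrm{rad}_W(i)+\hat\omega(e-s)\le U_\sigma+\hat\omega(\ell_m).
$$
By (14), the last two displays imply (2). So an update occurs in round $e$.

The blocks of scale $m$ are disjoint. The expected number of bad blocks that are audited with arm $i_\sigma^*$ is therefore at most $N+T\Pr(\mathcal E^c)\le N+1$.

Whether a block is bad is determined before its audit is drawn. Given the past, it is audited with arm $i_\sigma^*$ with probability $\pi_m/K$. The lemma follows. ∎

### D.3 Proof of Theorem 5

We bound the regret incurred on $\mathcal E$. Divide the rounds with $\Delta_t(I_t)>0$ into three groups.

**Group 1: $\Delta_t(I_t)\le\max\{\epsilon_t,16/T\}$.** These rounds cost at most $\Psi+16$.

**Group 2: the remaining rounds with $\Delta_t(I_t)>2v_t$.** The index used to choose $I_t$ is at least
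$$U_t\ge\mu_t^*-v_t\ge\mu_t(I_t)+\Delta_t(I_t)/2.$$
An ordinary pull in this group is thus $1$-optimistic. An audit pull is $\sigma$-optimistic, where $\sigma$ is the first round of its audit. By Lemma 3, Lemma 1 applies. As in Appendix B.3, the ordinary pulls cost $O(L\Psi)$.

Fix a scale $m$. Consider an audit pull of arm $i$ at this scale, with gap in $[y,2y)$. It lies in the intersection of its audit with a $y$-tile charged for $i$. By Lemma 1, such pulls within one intersection cost at most
$$2y\min\{n_m,\,65L/y^2\}.$$
Each intersection starts either where its tile starts or where its audit starts.

- There is at most one intersection of the first kind per charged tile. By Lemma 2, these cost $O(L\Psi)$.
- There is at most one of the second kind per audit and level. Summing over levels, these cost $O(\sqrt{Ln_m})=O(x_mn_m)$ per audit. The expected number of audits of scale $m$ is at most $\pi_mT/\ell_m=B/(Mx_mn_m)$. Their expected cost is therefore $O(B/M)$.

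Summing over the scales, Group 2 costs $O(ML\Psi+B)$ in expectation.

**Group 3: the remaining rounds, which have $\Delta_t(I_t)\le2v_t$.** The rounds with $v_t\le2B/T$ cost at most $4B$. Every other round has $x_m<v_t\le2x_m$ for some scale $m$, and costs at most $4x_m$.

*Case 1: $m$ is not resolvable.* Then $\omega(\ell_m)>x_m/40$ or $1/T>x_m/8$. Since $\ell_m\lesssim ML/x_m^2$, either alternative implies $q(x_m)\gtrsim1/(ML)$.

If $\epsilon_t\ge x_m$, the round costs at most $4\psi_t$. Otherwise $g_t(I_t)\le5x_m$, and since $I_t\ne i_t^*$,
$$\psi_t\ge c(5x_m)\gtrsim x_mq(x_m)\gtrsim\frac{x_m}{ML}.$$
Over all such scales, these rounds cost $O(ML\Psi)$.

*Case 2: $m$ is resolvable.* Consider the block of scale $m$ that contains $t$. At most $N$ blocks of this scale contain an update, and at most two are not followed by a complete block. For any other block, (13) and (14) show that the first round $\sigma$ of the next block has $v_\sigma\ge v_t-x_m/4\ge3x_m/4$. That next block is therefore bad.

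By Lemma 4, the expected cost of these rounds is at most
$$
4x_m\ell_m\Big(N+2+\frac{K(N+1)}{\pi_m}\Big)\lesssim\frac{ML}{x_m}\cdot\frac{NKTx_m}{B}=MLN\,\frac{KT}{B}.
$$

There are at most $M$ scales. Adding the three groups and the contribution of $\mathcal E^c$ gives
$$
\mathbb E[\mathcal R(T)]\lesssim ML\Psi+B+M^2LN\,\frac{KT}{B}\lesssim\Psi\ln^2T+B+\frac{KT}{B}\ln^5T .
$$

If $\delta=0$, then on $\mathcal E$ every index is at least the corresponding mean. Hence $v_t=0$ for all $t$, Group 3 is empty, and the last term does not arise. ∎
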